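# On Minimax Optimal Dual Control in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest $L_2$-gain that an adaptive controller can guarantee is studied for continuous-time linear systems with exactly measured state, disturbances on all states and an input penalty. The pair $(A,B)$ is only known to lie in a compact set. When the pair may jump, with a dwell time that is positive but arbitrarily short, the optimal gain is characterized for every such set by an Isaacs inequality in the plant state alone. Learning enters through a single variance term. As a consequence, this gain exceeds that of the best controller that measures the parameters by a factor of at most $\sqrt{m+1}$, where $m$ is the number of inputs. The factor is sharp and does not depend on the state dimension. For known $A$ and several kinds of actuator uncertainty, including an unknown sign in any single-input system, the optimal gain is given by one Riccati inequality. For a class of fully actuated systems with both matrices unknown, it has a closed form. These last two answers are exact also for constant parameters.

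## I. The Problem

We consider a continuous-time version of the minimax adaptive control game of [Vin04] and [Ran25]:

**Problem:** *Given a nonempty compact set $\mathcal M\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, a matrix $Q\succ0$ and a dwell time $\tau\in(0,\infty]$, find the infimum $\gamma_\tau$ of all $\gamma$ for which some policy guarantees*
$$\int_0^T\big(|x|_Q^2+|u|^2\big)dt\le\gamma^2\int_0^T|w|^2dt \tag{1}$$
*for all $T$ and all $w\in L_2[0,T]$, whenever*
$$\dot x=A(t)x+B(t)u+w,\qquad x(0)=0, \tag{2}$$
*and $(A(t),B(t))\in\mathcal M$ is piecewise constant with jumps at least $\tau$ apart.*

A *policy* is deterministic. It selects a sampling period $\delta>0$ and determines a square integrable input on each interval $[i\delta,(i+1)\delta)$ from the state trajectory on $[0,i\delta]$. It is told neither the parameters nor the jump times. A positive definite input weight or an invertible disturbance matrix can be absorbed by a change of variables.

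Constant parameters correspond to $\tau=\infty$. At the other end we define
$$\gamma_*:=\sup_{\tau>0}\gamma_\tau .$$
For comparison, a *scheduled* policy may let $u(t)$ depend also on the parameters up to time $t$. Let $\gamma_{\rm s}$ be defined like $\gamma_*$, but with scheduled policies.

Few exact results are available for games of this kind. In discrete time, Vinnicombe [Vin04] treated scalar systems. Rantzer [Ran25] states an explicit solution for $AA^\top=\alpha^2I$, $B=\pm I$ and no input penalty, and asks for these restrictions to be relaxed. Sufficient conditions appear in [Ran21], [KR24] and [Ran26]. The last of these lists joint uncertainty in $A$ and $B$, multiple inputs and general Lyapunov functions as the next steps. Ho [Ho26] finds the exact value of a scalar problem with a peak criterion. For large sets of discrete-time systems, the cost of learning is exponential in $n$ [CH21], [CGHM21].

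In continuous time, the designs of [DB94] and [PB98] charge for the parameter error, which adds a term to the right side of (1). Stabilization with unknown control direction goes back to [Nus83]. Miller [Mil06] used fast periodic probing to approach the known-model linear quadratic cost without disturbances. In (1), the disturbance is free to imitate or cancel the probing signal.

The main contribution of this paper is to determine exactly what that interference costs. The starting point is the value function in [Ran25], whose two branches correspond to a single model and to an equal mixture of two models. Here all mixtures are admitted. No theorem of [Ran25] is used.

## II. Notation

We write $|x|_Q^2=x^\top Qx$, and $\succ$, $\succeq$ denote the usual order on symmetric matrices. A *belief* $\pi$ is a finitely supported probability distribution on $\mathcal M$. Expectation under $\pi$ is denoted $\mathbb E_\pi$, and $\bar A=\mathbb E_\pi A$, $\bar B=\mathbb E_\pi B$. For a random vector $f$, put $\operatorname{Var}_\pi f=\mathbb E_\pi|f-\mathbb E_\pi f|^2$. The standard basis vectors are $e_i$. The infimum of the empty set is $+\infty$.

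## III. The Solution

Define
$$h_\gamma(x,p,u,\pi):=|x|_Q^2+|u|^2+2p^\top(\bar Ax+\bar Bu)+\gamma^{-2}|p|^2-\gamma^2\operatorname{Var}_\pi(Ax+Bu), \tag{3}$$
$$H_\gamma(x,p):=\sup_\pi\inf_u h_\gamma(x,p,u,\pi). \tag{4}$$
Without its last term, (3) is the $H_\infty$ Hamiltonian of the mean model. The last term rewards inputs on which the models disagree.

A *storage function* is a function $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$, together with a map $p:\mathbb R^n\to\mathbb R^n$ and a constant $L>0$, such that
$$V(y)\le V(x)+2p(x)^\top(y-x)+L|y-x|^2\qquad\text{for all }x,y. \tag{5}$$
In other words, $V$ is semiconcave with supergradient $2p$. An example is $V(x)=|x|_P^2$ with $P\succeq0$ and $p(x)=Px$.

**Theorem 1 (Optimal gain).** *For every compact $\mathcal M$ and every $Q\succ0$, the number $\gamma_*$ is the infimum of those $\gamma>0$ for which some storage function satisfies*
$$H_\gamma(x,p(x))\le0\qquad\text{for all }x\in\mathbb R^n. \tag{6}$$

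No data matrix or parameter estimate appears as an argument of $V$. The controller is constructed in Section VII.

*Remark 1.* For constant parameters, Theorem 1 in general gives only the bound $\gamma_\infty\le\gamma_*$. For instance, if $B=0$ and $\mathcal M$ consists of two Hurwitz matrices that switching can destabilize, then $\gamma_\infty<\gamma_*=\infty$. Theorems 3 and 4 give classes where $\gamma_\infty=\gamma_*$.

**Theorem 2 (Price of learning).** *For every compact $\mathcal M$ and every $Q\succ0$,*
$$\gamma_{\rm s}\le\gamma_*\le\sqrt{m+1}\,\gamma_{\rm s}.$$
*For each $m$ there is an example with $\gamma_\infty=\gamma_*=\sqrt{m+1}\,\gamma_{\rm s}\in(0,\infty)$. Moreover, if one matrix $P\succ0$ satisfies*
$$A^\top P+PA+Q+P(\gamma^{-2}I-BB^\top)P\preceq0\qquad\text{for all }(A,B)\in\mathcal M,$$
*then $\gamma_\tau\le\sqrt{m+1}\,\gamma$ for all $\tau\in(0,\infty]$.*

Next, let $A$ be known and let $B$ range over a compact set $\mathcal B$. Put $\Sigma_\pi:=\mathbb E_\pi(B-\bar B)^\top(B-\bar B)$ and
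$$\mathcal G_\gamma:=\text{closure of }\big\{\bar B(I-\gamma^2\Sigma_\pi)^{-1}\bar B^\top:\ \gamma^2\Sigma_\pi\prec I\big\}. \tag{7}$$
This set does not depend on $A$ or $Q$.

**Theorem 3 (Unknown actuators).** *Let $\mathcal M=\{A\}\times\mathcal B$, where $A$ is arbitrary. Suppose that $\mathcal G_\gamma$ has a least element $G_\gamma$ for every $\gamma>0$. Then, for all $\tau\in(0,\infty]$, the number $\gamma_\tau$ is the infimum of those $\gamma$ for which*
$$A^\top P+PA+Q+P(\gamma^{-2}I-G_\gamma)P\prec0 \tag{8}$$
*has a solution $P\succ0$. The least element exists in the following cases.*

*(a) $\mathcal B=\{F\Theta:\Theta\in\mathcal T\}$, where $F^\top F=I$ and $\mathcal T$ is a compact set of square matrices with $\Theta\Theta^\top\succeq I$ that contains $\pm I$. Here $G_\gamma=0$ for $\gamma<1$ and $G_\gamma=FF^\top$ for $\gamma\ge1$.*

*(b) $\mathcal B=\{f\theta^\top:\theta\in\mathcal T\}$, where $|f|=1$ and $\mathcal T\subset\mathbb R^m$ is any compact set. If $\mathcal T$ is the unit sphere, then $G_\gamma=0$ for $\gamma^2<m$ and $G_\gamma=\big(1-(m-1)\gamma^{-2}\big)ff^\top$ for $\gamma^2\ge m$.*

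*(c) $\mathcal B=\{[B_1\ \cdots\ B_r]:B_j\in\mathcal B_j\}$, where the sets $\mathcal B_j$ are of type (a) or (b) and have mutually orthogonal ranges. Here $G_\gamma$ is the sum of the least elements for the blocks.*

*Remark 2.* After scaling, case (a) covers every single-input system with $B$ known up to a sign and any positive input penalty. Let $\gamma_F$ be the optimal gain when $B=F$ is known. Let $\gamma_{\rm ol}$ be the gain with $u=0$, which is infinite unless $A$ is Hurwitz. Then case (a) reads
$$\gamma_\tau=\min\{\gamma_{\rm ol},\max\{\gamma_F,1\}\}.$$

**Theorem 4 (Fully actuated systems).** *Let $m\ge n$ and let $\mathcal M=\mathcal A\times\mathcal B$ be compact. Suppose that some $A\in\mathcal A$ has a nonnegative real eigenvalue, that $BB^\top\succeq I$ for all $B\in\mathcal B$, and that $\mathcal B$ contains every $B$ with $BB^\top=I$. If $m=n$, the last assumption may be replaced by $\pm I\in\mathcal B$. Then*
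$$\gamma_\tau=\sqrt{m-n+1}\qquad\text{for all }\tau\in(0,\infty].$$

The Appendix shows that the values in Theorems 3 and 4 are also the limits of the discrete-time optimal gains as the time step tends to zero.

## IV. Mixtures of Models

If the controller observes the velocity $v=\dot x$, then the model $(A,B)$ explains it by the disturbance $v-Ax-Bu$. This suggests the payoff
$$g_{A,B}(u,v):=|x|_Q^2+|u|^2+2p^\top v-\gamma^2|v-Ax-Bu|^2 .$$
Completion of squares gives
$$h_\gamma(x,p,u,\pi)=\max_v\mathbb E_\pi\, g_{A,B}(u,v), \tag{9}$$
with the maximum attained at $v=\bar Ax+\bar Bu+\gamma^{-2}p$.

Note that $h_\gamma$ is nonincreasing in $\gamma$. It is a quadratic form in $(x,p,u)$ whose coefficients are bounded uniformly in $\pi$. A small increase of $\gamma$ therefore creates a margin:

**Proposition 5.** *Given $0<\gamma<\gamma'$, put $s=\gamma'/\gamma$. There are $c_0,C_0>0$ such that, for all $x,y,p,q,u$ and $\pi$,*
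$$h_{\gamma'}(x,sp,u,\pi)+c_0\big(|x|^2+|p|^2+|u|^2\big)\le s\,h_\gamma(y,q,u,\pi)+C_0\big(|x-y|^2+|p-q|^2\big).$$

*Proof.* By (3),
$$s\,h_\gamma(x,p,u,\pi)-h_{\gamma'}(x,sp,u,\pi)=(s-1)\big(|x|_Q^2+|u|^2+\gamma^{-2}|p|^2+s\gamma^2\operatorname{Var}_\pi(Ax+Bu)\big).$$
This is at least $2c_0|z|^2$ for some $c_0>0$, where $z=(x,p,u)$. Put $\Delta=(y-x,q-p)$. Replacing $(x,p)$ by $(y,q)$ changes $s\,h_\gamma$ by at most a constant times $|z||\Delta|+|\Delta|^2$. For a suitable $C_0$, this change is at most $c_0|z|^2+C_0|\Delta|^2$. $\Box$

Taking $y=x-p(x)/L$ in (5) gives $|p(x)|^2\le LV(x)$. In particular $p(0)=0$, so (5) at $x=0$ gives $V(y)\le L|y|^2$. Hence
$$|p(x)|\le L|x|. \tag{10}$$

The infimum in (4) is over an unbounded set. The margin allows us to replace it by a finite one.

**Proposition 6.** *Suppose that (6) holds at some level $\gamma_0<\gamma$. After $V$, $p$ and $L$ are multiplied by $\gamma/\gamma_0$, there are $\varepsilon>0$ and a finite set $\mathcal U\subset\mathbb R^m$ such that*
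$$\min_{u\in\mathcal U}h_\gamma\Big(\frac x{|x|},\frac{p(x)}{|x|},u,\pi\Big)\le-2\varepsilon\qquad\text{for all }x\ne0\text{ and all }\pi .$$

*Proof.* Take $s,c_0,C_0$ from Proposition 5 for the levels $\gamma_0<\gamma$. Let $\mathcal K$ be the set of all pairs $(x,p(x))/|x|$ before the multiplication. It is bounded by (10), and $H_{\gamma_0}\le0$ on $\mathcal K$ by homogeneity.

Fix $(x,p)$ in the closure of $\mathcal K$ and a belief $\pi$. Choose $(y,q)\in\mathcal K$ with $C_0(|x-y|^2+|p-q|^2)<c_0/4$. Then choose $u$ with $s\,h_{\gamma_0}(y,q,u,\pi)<c_0/4$. Since $|x|=1$, Proposition 5 gives
$$h_\gamma(x,sp,u,\pi)<-c_0/2 .$$
The left side depends on $\pi$ only through the first and second moments of $(A,B)$. These range over the convex hull of a compact set in finite dimensions, which is compact. For fixed $u$, the strict inequality defines an open set of points $(x,p)$ and moments. A finite subcover gives $\mathcal U$, with $\varepsilon=c_0/4$. $\Box$

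## V. Exploration/Exploitation at a Frozen State

On a short time interval, the state hardly moves, but the input can be changed many times. The controller then faces a repeated static game. It chooses $u_1$, observes $v_1$, chooses $u_2$, and so on. The next result shows that a good input for every belief is enough to do well against every model.

**Theorem 7.** *Let $\gamma,L,\varepsilon>0$ and a finite set $\mathcal U\subset\mathbb R^m$ be given. There is $\eta>0$ with the following property. Suppose that $|x|=1$, $|p|\le L$ and $\min_{u\in\mathcal U}h_\gamma(x,p,u,\pi)\le-2\varepsilon$ for all $\pi$. Let $\mathcal M_0\subset\mathcal M$ have $K$ elements. Define beliefs $\pi_i$ on $\mathcal M_0$ and inputs $u_i$ by*
$$\pi_i(A,B)\propto\exp\Big(-\eta\gamma^2\sum_{j<i}|v_j-Ax-Bu_j|^2\Big),\qquad u_i\in\arg\min_{u\in\mathcal U}h_\gamma(x,p,u,\pi_i). \tag{11}$$
*Then, for all $N$, all $v_1,\dots,v_N\in\mathbb R^n$ and all $(A,B)\in\mathcal M_0$,*
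$$\sum_{i=1}^Ng_{A,B}(u_i,v_i)\le-\varepsilon N+\eta^{-1}\log K .$$

*Remark 3.* The rule (11) is the exponential potential form of Blackwell's approachability strategy [CL06]. Subtracting a measure of model disagreement from the cost, as in (4), is also the idea behind the decision–estimation coefficient of [FKQR21].

*Proof.* Put $\tilde g=g+\varepsilon$. Choose $\rho$ so that $\tilde g_{A,B}(u,v)\le0$ whenever $|v|\ge\rho$. Choose $D\ge\varepsilon$ so that $|\tilde g_{A,B}(u,v)|\le D$ whenever $|v|\le\rho$. Both choices can be made uniformly over $(A,B)\in\mathcal M$, $u\in\mathcal U$, $|x|=1$ and $|p|\le L$. Let $\eta=\varepsilon/D^2$, so that $\eta D\le1$.

We claim that
$$\mathbb E_{\pi_i}\exp\big(\eta\tilde g_{A,B}(u_i,v_i)\big)\le1. \tag{12}$$
This is clear if $|v_i|\ge\rho$. Otherwise, (9) gives $\mathbb E_{\pi_i}\tilde g_{A,B}(u_i,v_i)\le-\varepsilon$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the left side of (12) is then at most $1-\eta\varepsilon+\eta^2D^2=1$.

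The weights $\exp\big(\eta\sum_{j<i}\tilde g_{A,B}(u_j,v_j)\big)$ are proportional to $\pi_i(A,B)$. By (12), their sum over $\mathcal M_0$ does not increase with $i$. It starts at $K$, so no weight ever exceeds $K$. Taking logarithms gives the result. $\Box$

## VI. Lower Bound on the Optimal Gain

Let
$$H^{\rm s}_\gamma(x,p):=\max_{(A,B)\in\mathcal M}\big\{|x|_Q^2+2p^\top Ax-|B^\top p|^2+\gamma^{-2}|p|^2\big\}.$$
This is (4) with the supremum restricted to point masses.

**Theorem 8 (Lower bound).** *Given $0<\gamma<\gamma'$, there is $\tau>0$ with the following property. If a policy achieves (1) with gain $\gamma$ and dwell time $\tau$, then some storage function satisfies $H_{\gamma'}(x,p(x))\le0$ for all $x$. If a scheduled policy does so, then some storage function satisfies $H^{\rm s}_{\gamma'}(x,p(x))\le0$ for all $x$.*

The proof combines the required supply of Willems [Wil72] with inf-convolution, which was used for sampled feedback in [CLSS97].

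*Proof.* Take $s,c_0,C_0$ from Proposition 5, and fix $L\ge1$ with $2C_0/L^2\le c_0/2$. The number $\tau\le1$ is chosen at the end, independently of the policy.

*Construction of $V$.* A *history* is a closed-loop trajectory on an interval $[0,k\tau]$, $k\ge0$, whose parameters are constant on each $[i\tau,(i+1)\tau)$. Its *supply* is $\int_0^{k\tau}(\gamma^2|w|^2-|x|_Q^2-|u|^2)dt$. Let $V_0(y)$ be the infimum of the supply over all histories that end at $y$. By (1), $V_0$ takes values in $[0,\infty]$, and $V_0(0)=0$. Define
$$V(x):=\inf_y\big\{V_0(y)+L|x-y|^2\big\}. \tag{13}$$
Then $0\le V(x)\le L|x|^2$.

Fix $x$. A minimizing sequence $y_j$ in (13) is bounded, so we may assume that $p_j:=L(x-y_j)$ converges. Call the limit $p=p(x)$. For every $x'$,
$$V(x')\le V_0(y_j)+L|x-y_j|^2+2p_j^\top(x'-x)+L|x'-x|^2 .$$
Letting $j\to\infty$ proves (5).

*One trajectory, many explanations.* Fix a belief $\pi$. Take a history that ends at $y_j$ with supply at most $V_0(y_j)+1/j$. Continue it for $\tau$ time units along
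$$\dot\xi=\bar A\xi+\bar Bu+\gamma^{-2}p_j,\qquad\xi(0)=y_j,$$
where the policy generates $u$ and time is counted from the end of the history.

For each $(A,B)$ in the support of $\pi$, the result is again a history. Its parameters jump to $(A,B)$ and its disturbance is $w=\dot\xi-A\xi-Bu$. Its supply is therefore an upper bound on $V_0(\xi(\tau))$. Averaging these bounds over $\pi$ gives
$$V_0(\xi(\tau))\le V_0(y_j)+\frac1j+\int_0^\tau\big(\gamma^2\mathbb E_\pi|\dot\xi-A\xi-Bu|^2-|\xi|_Q^2-|u|^2\big)dt .$$
On the other hand, $V_0(\xi(\tau))+L|x-\xi(\tau)|^2\ge V(x)$ by (13). Since $y_j$ is a minimizing sequence,
$$V_0(\xi(\tau))\ge V_0(y_j)+2p_j^\top(\xi(\tau)-y_j)-L|\xi(\tau)-y_j|^2-o(1),$$
where $o(1)$ denotes terms that vanish as $j\to\infty$. The velocity $\dot\xi$ is the maximizer in (9), so the two inequalities combine to
$$\int_0^\tau h_\gamma(\xi,p_j,u,\pi)\,dt\le L|\xi(\tau)-y_j|^2+o(1). \tag{14}$$

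*Freezing the state.* Put $Z_j=\int_0^\tau(|x|^2+|p|^2+|u|^2)dt$. Since $|y_j|\le|x|+|p_j|$, the inequalities of Gronwall and Cauchy–Schwarz give
$$\max_{0\le t\le\tau}|\xi(t)-y_j|^2\le C_1\tau Z_j+o(1),$$
where $C_1$ depends only on $\mathcal M$ and $\gamma$. Also, $|x-\xi|^2\le2|p_j|^2/L^2+2|\xi-y_j|^2$. Apply Proposition 5 with $(y,q)=(\xi(t),p_j)$, integrate, and use (14):
$$\tau\inf_uh_{\gamma'}(x,sp,u,\pi)\le\Big(-c_0+sLC_1\tau+\frac{2C_0}{L^2}+2C_0C_1\tau^2\Big)Z_j+o(1).$$
Choose $\tau$ so that $(sL+2C_0)C_1\tau\le c_0/2$. The coefficient of $Z_j$ is then nonpositive, so the left side is nonpositive too. Since $x$ and $\pi$ were arbitrary, $sV$ with the map $sp$ is the required storage function.

For a scheduled policy, take $\pi$ to be a point mass. The continuation is then an ordinary closed-loop trajectory for that model, and the proof is otherwise unchanged. $\Box$

## VII. Upper Bound on the Optimal Gain

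**Theorem 9 (Upper bound).** *Suppose that (6) holds at level $\gamma_0$. Let $\gamma'>\gamma_0$ and $0<\tau<\infty$. For every sufficiently small $\delta$, some policy achieves (1) with gain $\gamma'$ and dwell time $\tau$. The policy uses only the samples $x(i\delta)$ and holds the input constant between them.*

*Proof.* Fix $\gamma\in(\gamma_0,\gamma')$. Take $V,p,L,\mathcal U,\varepsilon$ from Proposition 6 and $\eta$ from Theorem 7. Given $\sigma\in(0,1]$, let $\mathcal M_0\subset\mathcal M$ be a finite set such that every point of $\mathcal M$ is within distance $\sigma$ of it. Let $K$ be its cardinality, and choose $N$ with $\eta^{-1}\log K\le\varepsilon N/2$.

*The policy.* Divide time into periods of length $\ell=N\delta\le\min\{1,\tau\}$, and put $x_k=x(k\ell)$. If $x_k=0$, use $u=0$ throughout period $k$. Otherwise restart the rule (11) with
$$x=x_k/|x_k|,\qquad p=p(x_k)/|x_k|.$$
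On the $i$th sampling interval of the period, apply the input $|x_k|u_i$. Let $v_i$ be the increment of the state over that interval, divided by $\delta|x_k|$.

*One period.* Unmarked integrals are over period $k$. Put
$$X_k=\ell|x_k|^2,\qquad W_k=\int|w|^2dt .$$
The letter $C$ denotes constants that do not depend on $k$, $\sigma$, $N$, $\delta$ or the trajectory. Since $|u|\le C|x_k|$, Gronwall's inequality gives
$$|x(t)-x_k|^2\le C\ell(X_k+W_k)\qquad\text{throughout period }k. \tag{15}$$
Define
$$D_k:=\int\big(|x|_Q^2+|u|^2\big)dt+V(x_{k+1})-V(x_k),$$
$$\tilde D_k:=\ell|x_k|_Q^2+\int|u|^2dt+2p(x_k)^\top(x_{k+1}-x_k).$$
By (5) and (15), $D_k\le\tilde D_k+C\ell(X_k+W_k)$.

Multiply the conclusion of Theorem 7 by $\delta|x_k|^2$ and apply the Cauchy–Schwarz inequality on each sampling interval. For every $(A,B)\in\mathcal M_0$, this gives
$$\tilde D_k\le\gamma^2\int|\dot x-Ax_k-Bu|^2dt-\frac\varepsilon2X_k. \tag{16}$$
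The inequality also holds when $x_k=0$, since then $\tilde D_k=0$.

Suppose that period $k$ contains no jump, and take $(A,B)\in\mathcal M_0$ within distance $\sigma$ of the true parameters. Then $\dot x-Ax_k-Bu=w+e$, where $\int|e|^2dt\le C(\ell+\sigma)^2(X_k+W_k)$ by (15). Hence (16) yields
$$D_k\le\gamma^2W_k-\frac\varepsilon2X_k+C(\ell+\sigma)(X_k+W_k). \tag{17}$$

If the period contains a jump, insert (2) directly in $\tilde D_k$. Use (10), (15) and $2p^\top w\le\gamma^2|w|^2+\gamma^{-2}|p|^2$. This gives (17) with an additional term $CX_k$.

*The cost of the jumps.* Set $X_i=W_i=0$ for $i<0$, and recall that $X_0=0$. By (15),
$$X_{i+1}\le X_i+C\ell(X_i+W_i)\qquad\text{for all }i.$$
Let $M=\lfloor\tau/\ell\rfloor$ and $I_k=\{k-M+1,\dots,k\}$. Iterate the last inequality from each $j\in I_k$ up to $k$, and average over $j$:
$$X_k\le(M^{-1}+C\ell)\sum_{i\in I_k}(X_i+W_i).$$
The indices of two periods with jumps differ by at least $M$, so the corresponding sets $I_k$ are disjoint.

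Now sum over the first $J$ periods. Since $V(x_0)=0\le V(x_J)$,
$$\int_0^{J\ell}\big(|x|_Q^2+|u|^2\big)dt\le\sum_{k=0}^{J-1}\Big[\gamma^2W_k-\frac\varepsilon2X_k+C(\ell+\sigma+M^{-1})(X_k+W_k)\Big].$$
Choose first $\sigma$, which fixes $N$, and then $\delta$, so small that
$$C(\ell+\sigma+M^{-1})\le\min\{\varepsilon/2,\ \gamma'^2-\gamma^2\}.$$
This proves (1) with gain $\gamma'$ when $T$ is a multiple of $\ell$. For other $T$, set $w=0$ after time $T$ and use causality. $\Box$

*Proof of Theorem 1.* If (6) holds at level $\gamma$, Theorem 9 gives $\gamma_*\le\gamma$. Conversely, if $\gamma_*<\gamma<\gamma'$, then gain $\gamma$ is achievable for every dwell time, and Theorem 8 gives (6) at level $\gamma'$. $\Box$

## VIII. The Price of Learning

**Proposition 10.** *With $\Gamma=\sqrt{m+1}\,\gamma$, the inequality $H_\Gamma(x,p)\le H^{\rm s}_\gamma(x,p)$ holds for all $x,p$.*

The proof tests the input that is optimal for a randomly drawn model. This argument is adapted from the analysis of Thompson sampling by Russo and Van Roy [RV16].

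*Proof.* If $p=0$, take $u=0$. Otherwise fix $\pi$, put $b=B^\top p$ and let $S$ be the covariance matrix of $b$. Let $u$ be an independent copy of $-b$. Then
$$\mathbb E_u\big(|u|^2+2p^\top\bar Bu\big)=-\mathbb E_\pi|b|^2+2\operatorname{tr}S .$$
Furthermore,
$$|p|^2\operatorname{Var}_\pi(Ax+Bu)\ge\operatorname{Var}_\pi(p^\top Ax+b^\top u).$$
The right side is a nonnegative quadratic function of $u$ with quadratic part $u^\top Su$. Its mean over $u$ equals its value at $\mathbb Eu$ plus $\operatorname{tr}S^2$, so the mean is at least $\operatorname{tr}S^2$. Therefore
$$\mathbb E_uh_\Gamma(x,p,u,\pi)\le H^{\rm s}_\gamma(x,p)-\frac{|p|^2}{\gamma^2}+\frac{|p|^2}{\Gamma^2}+\operatorname{tr}\Big(2S-\frac{\Gamma^2}{|p|^2}S^2\Big).$$
Each of the $m$ eigenvalues of $S$ contributes at most $|p|^2/\Gamma^2$ to the trace. So the last three terms have a nonpositive sum, and some value of $u$ gives $h_\Gamma\le H^{\rm s}_\gamma$. $\Box$

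*Proof of Theorem 2.* Every policy is a scheduled policy, so $\gamma_{\rm s}\le\gamma_*$. If $\gamma>\gamma_{\rm s}$, Theorem 8 gives a storage function with $H_\gamma^{\rm s}(x,p(x))\le0$. Under the Riccati inequality in the theorem, $|x|_P^2$ is such a function. In both cases, Proposition 10 and Theorem 1 give $\gamma_*\le\sqrt{m+1}\,\gamma$. The example with equality is in Section X. $\Box$

## IX. Reduction to a Riccati Inequality

To get lower bounds for constant parameters, we let the adversary keep one belief forever.

We use the following classical fact [Wil71], [Wil72]. Suppose that a linear system with state $p$ and input $y$ is controllable, and that a quadratic form $\varphi(p,y)$ has a nonnegative integral along every finite trajectory starting at $p=0$. Then there is $Y\succeq0$ with $\frac d{dt}|p|_Y^2\le\varphi(p,y)$ along all trajectories.

**Proposition 11.** *Suppose that a policy achieves (1) for all constant parameters in $\{A\}\times\mathcal B$. Then for every $G\in\mathcal G_\gamma$ there is $Y\succeq0$ with*
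$$AY+YA^\top+YQY+\gamma^{-2}I\preceq G. \tag{18}$$

*Proof.* First let $G=\bar BR^{-1}\bar B^\top$, where $R=I-\gamma^2\Sigma_\pi\succ0$. Given $T$ and $y\in L_2[0,T]$, define $p$ by
$$-\dot p=A^\top p+Qy,\qquad p(T)=0.$$
Run the policy along $\dot x=Ax+\bar Bu+\gamma^{-2}p$ with $x(0)=0$. For each $B\in\mathcal B$, this is a closed-loop trajectory with $w=\gamma^{-2}p+(\bar B-B)u$. Averaging (1) over $\pi$ gives
$$\int_0^T\big(|x|_Q^2+|u|_R^2-\gamma^{-2}|p|^2\big)dt\le0 .$$
Add the identity
$$0=\int_0^T\frac d{dt}(2p^\top x)\,dt=\int_0^T\big(-2y^\top Qx+2p^\top\bar Bu+2\gamma^{-2}|p|^2\big)dt,$$
and minimize the integrand over $x$ and $u$. The result is
$$\int_0^T\big(|y|_Q^2+p^\top(G-\gamma^{-2}I)p\big)dt\ge0 .$$
By continuity, this holds for every $G\in\mathcal G_\gamma$.

In reversed time, $p$ starts at zero and obeys $\dot p=A^\top p+Qy$. This system is controllable because $Q\succ0$. Hence there is $Y\succeq0$ with
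$$2p^\top Y(A^\top p+Qy)\le|y|_Q^2+p^\top(G-\gamma^{-2}I)p\qquad\text{for all }p,y.$$
The choice $y=Yp$ gives (18). $\Box$

For the upper bounds, note that whenever $\gamma'>\gamma$, every belief satisfies
$$\inf_u\big\{|u|^2+2p^\top\bar Bu-\gamma'^2u^\top\Sigma_\pi u\big\}\le-\inf_{G\in\mathcal G_\gamma}p^\top Gp. \tag{19}$$
If $\gamma^2\Sigma_\pi\prec I$, this follows by replacing $\gamma'$ with $\gamma$ and minimizing over $u$. Otherwise $I-\gamma'^2\Sigma_\pi$ has a negative eigenvalue and the left side is $-\infty$. In the second case, exploration pays for itself.

**Proposition 12.** *Let $\mathcal B\subset\mathbb R^{k\times m}$ consist of matrices with $BB^\top\succeq I$, and put $d=m-k+1$. If $\gamma^2\ge d$, then every $G\in\mathcal G_\gamma$ satisfies $G\succeq\big(1-(d-1)\gamma^{-2}\big)I$.*

*Proof.* It suffices to consider $G=\bar BR^{-1}\bar B^\top$ with $R=I-\gamma^2\Sigma_\pi\succ0$. Fix a unit vector $p$. The inputs $u$ for which $\bar Bu$ is a multiple of $p$ form a subspace of dimension at least $d$. Let $U\in\mathbb R^{m\times d}$ have orthonormal columns in this subspace. Then $\bar BU=p\theta^\top$ for some $\theta\in\mathbb R^d$.

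Since $d+k>m$, the range of $U$ contains a unit vector in the row space of any given $B\in\mathcal B$. That vector is not shortened by $B$, so $\operatorname{tr}(U^\top B^\top BU)\ge1$. Consequently $\operatorname{tr}(U^\top\Sigma_\pi U)\ge1-|\theta|^2$.

Let $\lambda\in(0,1]$ be the largest eigenvalue of $U^\top RU$. Then
$$\lambda\le\operatorname{tr}(U^\top RU)\le d-\gamma^2+\gamma^2|\theta|^2 .$$
Restricting $u$ to the range of $U$ now gives
$$p^\top Gp=\max_u\big\{2p^\top\bar Bu-|u|_R^2\big\}\ge\frac{|\theta|^2}\lambda\ge\frac{1-d\gamma^{-2}}\lambda+\gamma^{-2}\ge1-(d-1)\gamma^{-2}.\qquad\Box$$

*Proof of Theorem 3.* Suppose that $P\succ0$ satisfies (8). By (19), $H_{\gamma'}(x,Px)\le0$ for all $\gamma'>\gamma$. Theorem 1 gives $\gamma_*\le\gamma$.

Conversely, let $\gamma_\infty<\gamma<\gamma'$. Proposition 11 gives $Y\succeq0$ satisfying (18) with $G=G_\gamma$. A belief that is admitted in (7) at level $\gamma'$ is also admitted at level $\gamma$, where it gives a matrix that is no larger. Hence $G_\gamma\preceq G_{\gamma'}$. For small $\epsilon>0$, the matrix $P=(Y+\epsilon I)^{-1}$ therefore satisfies (8) at level $\gamma'$. Since $\gamma_\infty\le\gamma_\tau\le\gamma_*$, the first statement follows.

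*Case (a).* The matrix $\Sigma_\pi$ is the same for $F\Theta$ as for $\Theta$. If $\gamma<1$, the equal mixture of $\Theta=\pm I$ gives $0\in\mathcal G_\gamma$. If $\gamma\ge1$, Proposition 12 applied to $\mathcal T$ gives $G\succeq FF^\top$. The point mass at $\Theta=I$ gives equality.

*Case (b).* The set $\mathcal G_\gamma$ is nonempty and closed, and consists of nonnegative multiples of $ff^\top$. So it has a least element.

Let $\mathcal T$ be the unit sphere. If $\gamma^2<m$, the uniform belief on the vectors $\pm e_i$ has $\Sigma_\pi=I/m$ and gives $G=0$. If $\gamma^2\ge m$, Proposition 12 with $k=1$ shows that the stated matrix is a lower bound. For $m=1$, a point mass attains it. For $m\ge2$, take the uniform belief on
$$\beta e_1\pm\sqrt{1-\beta^2}\,e_i,\qquad i=2,\dots,m .$$
It is admitted in (7) whenever $1-(m-1)\gamma^{-2}<\beta^2\le1$, and it gives $G=\beta^2ff^\top$. So the lower bound belongs to the closure.

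*Case (c).* Orthogonality of the ranges makes $\Sigma_\pi$ block diagonal. The matrix in (7) is then the sum of the corresponding matrices for the marginal beliefs. Every choice of marginals is realized by a product belief. $\Box$

*Proof of Theorem 4.* Put $d=m-n+1$ and let $\sqrt d<\gamma<\gamma'$. By Proposition 12, all elements of $\mathcal G_{\sqrt d}$ satisfy $G\succeq I/d$. So (19) gives $H_\gamma(0,p)\le0$ for all $p$. Apply Proposition 5 with $y=0$ and $q=p=\rho x$:
$$H_{\gamma'}(x,s\rho x)\le(C_0-c_0\rho^2)|x|^2 .$$
For large $\rho$, this is (6) with $V(x)=s\rho|x|^2$. Hence $\gamma_*\le\sqrt d$.

Conversely, let $\gamma^2<d$. Choose $A\in\mathcal A$ and a unit vector $f$ with $A^\top f=af$ and $a\ge0$. Let the columns of $E$ be an orthonormal basis of $f^\perp$. The uniform belief on the matrices $[E\ \ \pm fe_i^\top]$, $i=1,\dots,d$, has $\Sigma_\pi=\operatorname{diag}(0,I/d)$ and gives $G=EE^\top\in\mathcal G_\gamma$. If $m=n$ and $\pm I\in\mathcal B$, their equal mixture gives $G=0$.

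In both cases $f^\top Gf=0$. For any $Y\succeq0$, the quadratic form on the left of (18) is at least $\gamma^{-2}$ at $f$. So (18) has no solution, and Proposition 11 gives $\gamma_\infty\ge\sqrt d$. $\Box$

## X. Examples

*The factor $\sqrt{m+1}$ is attained.* Consider
$$\dot x=-x/\sqrt m+\theta^\top u+w,\qquad\theta\in\mathbb R^m,\quad|\theta|=1,\quad Q=1 .$$
With $Y=1/P$, inequality (8) becomes $Y^2-2Y/\sqrt m+\gamma^{-2}<G_\gamma$. It is solvable if and only if $\gamma^{-2}<1/m+G_\gamma$. By Theorem 3(b), $\gamma_\tau=\sqrt m$ for all $\tau$.

A scheduled policy can use $u=\theta(t)\nu$, where $\nu$ is the scalar input of the known system $\dot x=-x/\sqrt m+\nu+w$. That system has $G_\gamma=1$, so Theorem 3 gives $\gamma_{\rm s}^2\le m/(m+1)$. Together with the upper bound in Theorem 2, this shows that $\gamma_\infty=\gamma_*=\sqrt{m+1}\,\gamma_{\rm s}$.

*A double integrator.* Let $Q=I$ and
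$$\dot x_1=x_2+w_1,\qquad\dot x_2=\theta^\top u+w_2,\qquad\theta\in\mathbb R^m,\quad|\theta|=1 .$$
For $\gamma^2>m$, put $a=\sqrt{1-\gamma^{-2}}$ and $b=\sqrt{1-m\gamma^{-2}}$. In terms of $Y=P^{-1}$, inequality (8) reads
$$(Y+A)(Y+A)^\top\prec\operatorname{diag}(a^2,b^2).$$
If $a+b>1$, define $\phi\in(0,\pi/2)$ by $(a+b)\sin\phi=1$. The corresponding equation then has the symmetric solution $Y_0$ given by
$$Y_0+A=\begin{bmatrix}a\cos\phi&a\sin\phi\\-b\sin\phi&b\cos\phi\end{bmatrix},\qquad\det Y_0=b\Big(a-\frac1{a+b}\Big).$$
If $Y$ solves the inequality, then $\Delta=Y_0-Y$ satisfies $(Y_0+A)\Delta+\Delta(Y_0+A)^\top\succ0$. Both eigenvalues of $Y_0+A$ have positive real part, so $Y\prec Y_0$.

Hence there is no solution $Y\succ0$ when $a(a+b)=1$. When $a(a+b)>1$, the matrix $Y_0$ is positive definite and solves the inequality at every larger level. The threshold $a(a+b)=1$ is equivalent to $(\gamma^2-1)(\gamma^2-m)=1$, so
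$$\gamma_\tau^2=\frac{m+1+\sqrt{(m-1)^2+4}}2\qquad\text{for all }\tau\in(0,\infty].$$
If $\theta$ is known, the same calculation with $b=a$ gives $\gamma^2=2$. Thus an unknown sign ($m=1$) costs nothing, while an unknown direction among $m\ge2$ inputs has a strictly positive price.

## XI. Conclusions

For continuous-time linear systems with switching parameters, minimax dual control has been reduced to an Isaacs inequality in the plant state. The reduction holds for every compact set of pairs $(A,B)$, with multiple inputs and an input penalty. It gives the sharp factor $\sqrt{m+1}$ between adaptation and gain scheduling. In the classes of Theorems 3 and 4, it gives explicit optimal gains that are exact also for constant parameters.

Three limitations remain. For constant parameters in a general set, $\gamma_*$ is only an upper bound. The controller uses difference quotients of the state, so measurement noise is not covered. Finally, the sampling rate and the number of models in (11) may have to be very large when the gain is close to optimal.

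## XII. Appendix: Discrete Time with Small Steps

Consider
$$x_{i+1}=x_i+\delta(Ax_i+Bu_i+w_i),\qquad x_0=0, \tag{20}$$
with constant unknown $(A,B)\in\mathcal M$. Let $\gamma^{(\delta)}$ be the infimum of all $\gamma$ for which a deterministic causal state feedback law guarantees $\sum_{i<J}(|x_i|_Q^2+|u_i|^2)\le\gamma^2\sum_{i<J}|w_i|^2$ for all $J$ and $w$.

**Proposition 13.** *For every compact $\mathcal M$ and every $Q\succ0$,*
$$\gamma_\infty\le\liminf_{\delta\to0}\gamma^{(\delta)}\le\limsup_{\delta\to0}\gamma^{(\delta)}\le\gamma_* .$$
*In particular, $\gamma^{(\delta)}\to\gamma_\infty$ under the assumptions of Theorem 3 or Theorem 4.*

*Proof.* Identify sequences with step functions of step length $\delta$. For an absolutely continuous path $x$, let $\hat x$ be the step function of its samples. In $L_2[0,J\delta]$ we have $\|x-\hat x\|\le\delta\|\dot x\|$.

The linear interpolant of a solution of (20) solves (2) with the disturbance $w+A(\hat x-x)$. Conversely, take a solution of (2) whose input is constant on each sampling interval. Its samples solve (20) with the interval averages of $w+A(x-\hat x)$ as disturbance, and averaging does not increase the norm.

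In both directions, let $z$ be the performance signal of the original system, $(Q^{1/2}\hat x,u)$ or $(Q^{1/2}x,u)$. Then $\|\dot x\|\le C(\|z\|+\|w\|)$. If a sample-and-hold policy has gain $\gamma$ for the other system, it follows that
$$\|z\|\le\gamma\|w\|+C\delta(\|z\|+\|w\|),$$
where $C$ depends only on $\gamma$, $Q$ and $\mathcal M$. For small $\delta$, its gain for the original system is therefore at most $(\gamma+C\delta)/(1-C\delta)$.

Applied to policies for (20), this gives the first inequality. Applied to the policies of Theorem 9, it gives the last. $\Box$
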